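# How Much Normality Do Second-Order Conditions Need in Isoperimetric Problems?

Claude

*Autonomous unpublished manuscript*

**Abstract** For the isoperimetric problem of Lagrange with inequality and equality constraints, Becerril and Rosenblueth proved that one multiplier makes the second variation nonnegative on all critical directions. Their normality assumption forces the multiplier to be unique. We prove that, for $C^2$ data with real analytic equality constraints and for almost every value of the constants in the constraints, every local solution has such a multiplier, with no normality assumption. Analyticity can be replaced by a mild nondegeneracy of the equality constraints, but not by $C^\infty$ smoothness. A version in which the constants vary in an affine subspace contains the theorem of Becerril and Rosenblueth. For scalar arcs and every value of the constants, we show that weak normality yields a multiplier whose second variation has index at most the rank of the active constraints. This last statement fails for planar arcs.

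**Keywords** Isoperimetric constraints · Second-order conditions · Normality · Value function · Morse index

**Mathematics Subject Classification** 49K15 · 49K40 · 32B20

## 1 Introduction

This paper asks when a solution of an isoperimetric problem has a single multiplier that satisfies the second-order necessary condition in all critical directions. We work with the fixed endpoint problem of Lagrange over piecewise smooth arcs. The classical answer [2] requires independent first variations of the active constraints. Becerril and Rosenblueth [1] weakened this to normality relative to a set $S_1$ determined by the signs of the multipliers. Their assumption is the counterpart of the strict Mangasarian–Fromovitz condition [3], and it implies that the multiplier is unique.

Much is known in nonlinear programming. The ordinary Mangasarian–Fromovitz condition, called weak normality in [1], is not sufficient [4]. Positive results restrict the multiplier set [5] or the rank of the constraints near the solution; see [6] for a recent account, and [7] for weakest qualifications. Without such assumptions, the multiplier is allowed to depend on the direction [8, 9], and the index of the second variation is bounded in terms of the number of constraints [10].

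We improve the theorem of [1] in two ways. Call the vector of constants in the constraints the *level* of the problem.

Our main result, Theorem 2.2, removes normality at almost every level. It keeps a single multiplier, a cost multiplier equal to one, and the full cone of critical directions, and it adds the condition of Weierstrass. It applies to all local solutions that are not *flat*, a strong degeneracy of the equality constraints defined below. If those constraints are analytic, it applies to all local solutions. Theorem 2.3 extends the nonflat case to levels in an affine subspace, and gives back the theorem of [1] when the subspace is a point.

The second improvement, Theorem 2.4, holds at every level but only for scalar arcs. Under weak normality, it retains the index bound implied by [1], however many constraints there are.

Generic optimality conditions in finite dimensions go back to Spingarn and Rockafellar [11], where Sard's theorem makes a constraint qualification generic. That route is closed here, since normality can fail on an interval of levels even for polynomial integrands. We use the value function instead. Clarke [12] used it to obtain first-order multipliers for almost every perturbation of inequality constraints, and Rockafellar [13] related its subgradients to second-order conditions. If there are only inequalities, the value function is monotone and our argument is close to these ideas. The difficulty lies in the equalities. For these, the nearest work we know concerns sub-Riemannian geometry. Rifford [14] treats minimizers of Goh rank at most one through subdifferentials, and [15] proves Sard properties by subanalytic methods. We impose no bound on the corank.

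Section 2 states the problem and the results. Section 3 proves Theorem 2.3, and Sect. 4 treats analytic constraints and scalar arcs. The examples of Sect. 5 show that the restrictions in Theorems 2.2 and 2.4 on the level, the equality constraints and the dimension cannot simply be dropped.

## 2 The Problem and Main Results

Let $T=[t_0,t_1]$ and $\xi_0,\xi_1\in\mathbb R^n$, and let $L_0,\dots,L_q$ be $C^2$ functions on $T\times\mathbb R^n\times\mathbb R^n$. Let $X_e$ be the set of piecewise $C^1$ arcs with $x(t_0)=\xi_0$ and $x(t_1)=\xi_1$. Let $Y$ be the space of piecewise $C^1$ arcs that vanish at $t_0$ and $t_1$. Write $\tilde x(t)=(t,x(t),\dot x(t))$ and
$$G_\gamma(x)=\int_T L_\gamma(\tilde x(t))\,dt,\qquad G=(G_0,\dots,G_q).$$
Put $R=\{1,\dots,r\}$ and $Q=\{r+1,\dots,q\}$. A subscript $Q$ selects the components indexed by $Q$. Given a level $b\in\mathbb R^q$, set $I=G_0$ and $I_\gamma=b_\gamma+G_\gamma$. Problem $P(b)$ is to minimize $I$ on
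$$S(b)=\{x\in X_e: I_\alpha(x)\le0\ (\alpha\in R),\ I_\beta(x)=0\ (\beta\in Q)\}.$$

We give $X_e$ the separable metric $\int_T|\dot x_1-\dot x_2|\,dt$. A *local solution* is a local minimizer for this metric. This includes global solutions, which are the ones considered in [1], and strong local minimizers.

First and second variations along $x_0$ are denoted by $G'(x_0;y)$ and $G''(x_0;y)$, and similarly for other integrals. The set of active indices in $R$ is $I_a(x_0)$.

### 2.1 Normality and Critical Directions

For $\lambda\in\mathbb R^q$ let $J_\lambda=I+\sum_1^q\lambda_\gamma I_\gamma$ and $F=L_0+\sum_1^q\lambda_\gamma L_\gamma$.

**Definition 2.1** A pair $(x_0,\lambda)\in S(b)\times\mathbb R^q$ is an *extremal* if $\lambda_\alpha\ge0$ and $\lambda_\alpha I_\alpha(x_0)=0$ for $\alpha\in R$, and $J_\lambda'(x_0;\cdot)=0$ on $Y$. We denote by $\Lambda(x_0)$ the set of such $\lambda$ that also satisfy the condition of Weierstrass
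$$E_F(t,v):=F(t,x_0(t),\dot x_0(t)+v)-F(\tilde x_0(t))-F_{\dot x}(\tilde x_0(t))v\ge0$$
for all $v\in\mathbb R^n$ and all $t$ that are not corners of $x_0$.

The cone of *critical directions* is
$$\mathcal C(x_0)=\{y\in Y: I'(x_0;y)\le0,\ I'_\alpha(x_0;y)\le0\ (\alpha\in I_a(x_0)),\ I'_\beta(x_0;y)=0\ (\beta\in Q)\}.$$
If $(x_0,\lambda)$ is an extremal, the first inequality can be replaced by $I'_\alpha(x_0;y)=0$ whenever $\lambda_\alpha>0$. Thus $\mathcal C(x_0)$ is the cone used in [1].

The notions of normality concern the equation
$$\sum_1^q\mu_\gamma I'_\gamma(x_0;y)=0\qquad(y\in Y).\tag{1}$$
The arc $x_0$ is *weakly normal* if $\mu=0$ is the only solution of (1) with
$$\mu_\alpha\ge0,\qquad \mu_\alpha I_\alpha(x_0)=0\tag{2}$$
for all $\alpha\in R$. Given an extremal $(x_0,\lambda)$, it is *normal relative to $S_1$* if the same holds when (2) is imposed only where $\lambda_\alpha=0$.

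**Theorem 2.1** ([1, Theorem 2.4]) *Let $(x_0,\lambda)$ be an extremal such that $x_0$ solves $P(b)$ and is normal relative to $S_1$. Then $J''_\lambda(x_0;y)\ge0$ for all $y\in\mathcal C(x_0)$.*

### 2.2 Flat Arcs and Almost Every Level

**Definition 2.2** An arc $x_0\in X_e$ is *flat* if there is a nonzero $\mu\in\mathbb R^Q$ such that $H=\sum_Q\mu_\beta L_\beta$ and $K=\sum_Q\mu_\beta G_\beta$ satisfy:

i. $K'(x_0;y)=0$ for all $y\in Y$;

ii. $v\mapsto H(t,x_0(t),v)$ is affine for every $t\in T$;

iii. $K''(x_0;y)=0$ for all $y\in Y$ that vanish at the corners of $x_0$.

Flatness involves neither the cost nor the inequalities. Weak normality already excludes (i) by itself.

**Theorem 2.2** *There is a Lebesgue null set $\mathcal N\subset\mathbb R^q$ such that, if $b\notin\mathcal N$ and $x_0$ is a nonflat local solution of $P(b)$, then some $\lambda\in\Lambda(x_0)$ satisfies*
$$J''_\lambda(x_0;y)\ge0\quad\text{for all }y\in\mathcal C(x_0).\tag{3}$$
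*One and the same $\lambda$ serves all nonflat global solutions of $P(b)$. The word "nonflat" can be omitted in each of the following cases:*

a. *$Q$ is empty, or the functions $v\mapsto L_\beta(t_0,\xi_0,v)$, $\beta\in Q$, are linearly independent modulo affine functions;*

b. *the $L_\beta$, $\beta\in Q$, are real analytic in a neighborhood of $T\times\mathbb R^n\times\mathbb R^n$.*

If the level varies only along a linear subspace $W\subset\mathbb R^q$, normality is required only in the remaining directions. We call $x_0$ *normal modulo $W$* if $\mu=0$ is the only vector in $W^\perp$ that satisfies (1), and (2) for all $\alpha\in R$.

**Theorem 2.3** *Let $\bar b\in\mathbb R^q$ and let $W\subset\mathbb R^q$ be a linear subspace. The following holds for almost every $b\in\bar b+W$, with respect to Lebesgue measure on that affine space (for $b=\bar b$ if $W=\{0\}$).*

*If $x_0$ is a nonflat local solution of $P(b)$ that is normal modulo $W$, there is $\ell\in W$ such that, for each $y\in\mathcal C(x_0)$, some $\lambda\in\Lambda(x_0)$ satisfies*
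$$\lambda-\ell\in W^\perp\quad\text{and}\quad J''_\lambda(x_0;y)\ge0.$$
*For global solutions, $\ell$ can be chosen to depend only on $b$.*

The case $W=\{0\}$ is a known condition of the type given in [8, 9], and it implies Theorem 2.1. Indeed, normality relative to $S_1$ implies weak normality, and hence nonflatness. Applied to $\mu=\lambda'-\lambda$, it also shows that every $\lambda'\in\Lambda(x_0)$ equals $\lambda$.

For $W=\mathbb R^q$, every admissible arc is normal modulo $W$, and $\lambda=\ell$ does not depend on $y$. This proves the first two assertions of Theorem 2.2. In case (a) no arc is flat, by (ii) at $t=t_0$. Since $b_Q=-G_Q(x_0)$, case (b) follows by enlarging $\mathcal N$ according to the next result.

**Proposition 2.1** *Under assumption (b), the set $\{G_Q(x):x\in X_e\text{ is flat}\}$ is null in $\mathbb R^Q$.*

### 2.3 Scalar Arcs and Every Level

Let $\rho$ be the dimension of the span of the functionals $I'_\gamma(x_0;\cdot)$, $\gamma\in I_a(x_0)\cup Q$, on $Y$. The *index* of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite. Theorem 2.1 implies that $J''_\lambda$ has index at most $\rho$ on $Y$. For scalar arcs this survives under weak normality, in a more precise form.

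**Theorem 2.4** *Let $n=1$, let $b$ be any level, and let $x_0$ be a weakly normal local solution of $P(b)$. Then there are $\lambda\in\Lambda(x_0)$ and $\tau_1,\dots,\tau_\rho\in T$ such that*
$$J''_\lambda(x_0;y)\ge0\quad\text{for all }y\in Y\text{ with }y(\tau_1)=\dots=y(\tau_\rho)=0.$$
*In particular, $J''_\lambda(x_0;\cdot)$ has index at most $\rho$ on $Y$.*

The bound is attained at $x_0=0$ for $T=[0,\pi]$, $L_0=\dot x^2-(\rho+1)^2x^2$ and the constraints $\int x\sin jt\,dt=0$, $j=1,\dots,\rho$.

## 3 Flatness, Regularity and the Value Function

The vector $\ell$ of Theorem 2.3 will come from a value function. For $V:W\to[-\infty,\infty]$ finite at $b$, put
$$DV(b;w)=\limsup_{s\downarrow0,\ w'\to w}\frac{V(b+sw')-V(b)}{s}.$$
The first lemma is a form of the classical theorem on contingents [16, Chap. IX]. We derive it from the fact that a real function on $\mathbb R^d$ which is nonincreasing in each variable is Fréchet differentiable almost everywhere [17].

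**Lemma 3.1** *Let $V:W\to[-\infty,\infty]$ be any function. For almost every $b$ at which $V$ is finite, there is $\ell\in W$ with $\langle\ell,w\rangle\le DV(b;w)$ for all $w\in W$.*

*Proof* There is nothing to prove if $W=\{0\}$ or $DV(b;\cdot)\equiv+\infty$. Identify $W$ with $\mathbb R^d$ and suppose that $DV(b;w)<\infty$ for some $w$. Choose a rational basis $e_1,\dots,e_d$ with every $e_i$ sufficiently close to $w$. Let $\Pi$ be the convex cone it generates, and let $\pi$ be the linear form with $\pi(e_i)=1$. For some integer $k\ge1$,
$$|V(b)|\le k,\qquad V(b+u)\le V(b)+k\pi(u)\quad(u\in\Pi,\ |u|\le1/k).$$
By countability, it suffices to treat the set $E$ of points that satisfy this for a fixed basis and a fixed $k$, and lie in a fixed cube of diameter less than $1/k$.

On $E$ the function $f=V-k\pi$ is bounded, and $f(b')\le f(b)$ when $b'-b\in\Pi$. Hence
$$\hat f(u)=\sup\big(\{f(b):b\in E,\ b-u\in\Pi\}\cup\{\inf\nolimits_Ef\}\big)$$
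extends $f$ and is nonincreasing along each $e_i$. Almost every $b\in E$ is both a point of differentiability of $\hat f$ and a density point of the closure of $E$. At such a point, each $w$ is a limit of vectors $w_s$ with $b+sw_s\in E$, as $s\downarrow0$. The gradient of $\hat f+k\pi$ at $b$ is therefore the required $\ell$. □

Now fix $x_0\in S(b)$ and omit it from the variations. Write $G''(y,\eta)$ for the symmetric bilinear map associated with $G''(y)$. The space $Y_0=\{y\in Y:G'(y)=0\}$ has finite codimension, and $\mathcal C(x_0)+Y_0=\mathcal C(x_0)$.

A *needle* is a pair $(\tau,v)$, where $\tau\in(t_0,t_1)$ is not a corner and $v\in\mathbb R^n$. With $\sigma(t)=(t-t_0)/(t_1-t_0)$, define $N(\tau,v)\in\mathbb R^{1+q}$ by
$$N_\gamma(\tau,v)=L_\gamma(\tau,x_0(\tau),\dot x_0(\tau)+v)-L_\gamma(\tilde x_0(\tau))+\int_\tau^{t_1}L_{\gamma x}(\tilde x_0)v\,dt-G'_\gamma(\sigma v).$$
Suppose that $\sum_0^q\lambda_\gamma G'_\gamma=0$ on $Y$, and let $F=\sum_0^q\lambda_\gamma L_\gamma$. By Euler's equation, $F_{\dot x}(\tilde x_0)$ is a primitive of $F_x(\tilde x_0)$. Consequently,
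$$\sum_0^q\lambda_\gamma N_\gamma(\tau,v)=E_F(\tau,v).\tag{4}$$

Fix needles $(\tau_j,v_j)$, $j=1,\dots,m$, and a number $D>0$. For $p=(y,z,c)\in Y\times Y\times(0,D)^m$ and small $\epsilon>0$, the intervals
$$\Delta_j=[\tau_j+jD\epsilon^2,\ \tau_j+(jD+c_j)\epsilon^2]$$
are disjoint. Define
$$x_{\epsilon,p}(t)=x_0(t)+\epsilon y(t)+\epsilon^2z(t)+\sum_jv_j\big(|\Delta_j\cap[t_0,t]|-\epsilon^2c_j\sigma(t)\big),$$
$$\Psi(p)=\tfrac12G''(y)+G'(z)+\sum_jc_jN(\tau_j,v_j).$$

**Lemma 3.2** *Let $p$ range over a bounded set in a finite-dimensional space. Then $G(x_{\epsilon,p})$ is continuous in $p$. Uniformly in $p$, we have $x_{\epsilon,p}\to x_0$ in $X_e$ and*
$$G(x_{\epsilon,p})=G(x_0)+\epsilon G'(y)+\epsilon^2\Psi(p)+o(\epsilon^2).$$

*Proof* Continuity follows by dominated convergence, and the convergence in $X_e$ is immediate. Without needles, the expansion is Taylor's formula.

Adding the needles changes the integrand on $\Delta_j$ by the first two terms of $N_\gamma(\tau_j,v_j)$, up to $o(1)$. Off these intervals, the added arc is $O(\epsilon^2)$ and its derivative is $-\epsilon^2\dot\sigma\sum c_jv_j$. Outside a set of measure $O(\epsilon^2)$, it equals $\epsilon^2\sum c_jv_j(\mathbf 1_{t>\tau_j}-\sigma)$. A first-order expansion there gives the last two terms of $N_\gamma$. □

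**Definition 3.1** The triple $p=(y,z,c)$ is *regular* if the map
$$(\eta,\zeta,d)\mapsto G''_Q(y,\eta)+G'_Q(\zeta)+\sum_jd_jN_Q(\tau_j,v_j)\tag{5}$$
from $Y_0\times Y\times\mathbb R^m$ to $\mathbb R^Q$ is onto.

This is a variant of the 2-regularity of Avakov [18].

**Proposition 3.1** *Let $U\subset X_e$ be open, let $V(b')=\inf\{I(x):x\in U\cap S(b')\}$ for $b'\in b+W$, and suppose that $x_0\in U$ attains $V(b)$. Let $p=(y,z,c)$ be regular, with $y\in\mathcal C(x_0)$. If $w\in W$ satisfies*
$$\Psi_\alpha(p)+w_\alpha<0\quad(\alpha\in I_a(x_0)),\qquad\Psi_Q(p)+w_Q=0,\tag{6}$$
*then $DV(b;w)\le\Psi_0(p)$.*

*Proof* Let $a>\Psi_0(p)$. The map (5) is the derivative of $\Psi_Q$ at $p$ along $Y_0\times Y\times\mathbb R^m$. A right inverse gives an affine family $p(\xi)$, $\xi\in\mathbb R^Q$, with $p(0)=p$, first component in $y+Y_0$, and
$$\Psi_Q(p(\xi))+w_Q=\xi+O(|\xi|^2).$$
Choose $\delta>0$ so small that, for $|\xi|\le\delta$, this error is at most $\delta/2$, the weights stay in $(0,D)$, the strict inequalities in (6) persist, and $\Psi_0(p(\xi))<a$.

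For all small $\epsilon$ and all $w'\in W$ near $w$, Lemma 3.2 shows that
$$f(\xi)=\epsilon^{-2}\big(b_Q+G_Q(x_{\epsilon,p(\xi)})\big)+w'_Q$$
satisfies $|f(\xi)-\xi|\le\delta$ on this ball. By Brouwer's theorem, $f$ has a zero there. The corresponding arc lies in $U$ and satisfies the equalities of $P(b+\epsilon^2w')$. It satisfies the active inequalities by (6) and $G'_\alpha(y)\le0$, and the others by continuity. Its cost is at most $I(x_0)+\epsilon^2a$. Hence $V(b+\epsilon^2w')\le V(b)+\epsilon^2a$. □

Next we show that regular triples are plentiful along nonflat arcs. This is where the integral form of the constraints is used. Recall that restricting a symmetric bilinear form to a subspace of codimension $k$ lowers its rank by at most $2k$.

**Lemma 3.3** *Let $\mu$ satisfy (ii) of Definition 2.2. Then (iii) holds if and only if $K''$ has finite rank on $Y$. In that case $H_{x\dot x}(\tilde x_0(t))$ is symmetric off the corners.*

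*Proof* If (iii) holds, $K''$ vanishes on a subspace of finite codimension, and so it has finite rank.

Conversely, suppose that the rank is finite. Put $A=H_{xx}(\tilde x_0)$ and $P=H_{x\dot x}(\tilde x_0)$. Since $H_{\dot x\dot x}(\tilde x_0)=0$,
$$K''(y,\eta)=\int_T\{\langle Ay+P\dot y,\eta\rangle+\langle P^\top y,\dot\eta\rangle\}\,dt.$$
Variations with disjoint supports are orthogonal for this form. Hence all but finitely many points lie in an open interval $O$, free of corners, such that $K''$ vanishes on the variations supported in $O$.

For smooth $y$ supported in $O$, the lemma of du Bois-Reymond shows that $P^\top y$ is $C^1$ with derivative $Ay+P\dot y$. Taking $y$ constant near a given point yields $\dot P^\top=A$. General $y$ then yields $P^\top=P$. By continuity, both identities hold throughout each interval between corners. On such an interval the integrand of $K''(y)$ is the derivative of $\langle y,Py\rangle$, which proves (iii). □

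The maximal rank argument below is the standard one for locally linearly dependent operators, which goes back to Amitsur; see [19].

**Proposition 3.2** *If $x_0$ is not flat, there are $y^*\in Y_0$ and finitely many needles with the following property. For every $y\in Y$ and all but finitely many $\delta\in\mathbb R$, every triple $(y+\delta y^*,z,c)$ whose needles include these is regular.*

*Proof* Let $M\subset\mathbb R^Q$ be the space of all $\mu$ that satisfy (i) and (ii). By (4), the vectors $G'_Q(z)$ and $N_Q(\tau,v)$ span $M^\perp$. Choose finitely many needles that suffice for this.

For $y\in Y$, let $\Phi_y$ be the linear map that sends $\mu\in M$ to the functional $\langle\mu,G''_Q(y,\cdot)\rangle$ on $Y_0$. Choose $y^*\in Y_0$ for which the rank of $\Phi_{y^*}$ is maximal. We claim that $\Phi_{y^*}$ is injective.

Let $\Phi_{y^*}\mu=0$, and let $\Phi_{y^*}\mu_1,\dots,\Phi_{y^*}\mu_k$ be a basis of the image. Suppose that $\Phi_\eta\mu$ lies outside this image for some $\eta\in Y_0$. For small $s\ne0$, the functionals $\Phi_{y^*+s\eta}\mu_i$ and $\Phi_{y^*+s\eta}(\mu/s)=\Phi_\eta\mu$ are then independent, contrary to maximality. Thus $\langle\mu,G''_Q\rangle$ has finite rank on $Y_0$, and hence on $Y$. Lemma 3.3 and nonflatness give $\mu=0$, proving the claim.

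It follows that $\Phi_y+\delta\Phi_{y^*}$ is injective for all but finitely many $\delta$, since a suitable determinant is a nonzero polynomial in $\delta$. A vector orthogonal to the image of (5), formed with $y+\delta y^*$, lies in $M$ and in the kernel of this map. It is therefore zero. □

*Proof of Theorem 2.3* Take a countable base of open sets $U\subset X_e$ that includes $X_e$. Discard the null sets that Lemma 3.1 assigns to the corresponding value functions on $\bar b+W$. Let $b$ be a remaining level and let $x_0$ be as in the theorem. Choose $U$ in the base so that $x_0$ minimizes $I$ on $U\cap S(b)$, with $U=X_e$ for a global solution. Let $V$ be its value function, and take $\ell$ from Lemma 3.1.

Let $\mathcal M\subset\mathbb R^{1+q}$ be the convex cone of all vectors
$$G'(z)+\sum_jc_jN(\tau_j,v_j)+(-\langle\ell,w\rangle,w)+d.$$
Here $z\in Y$, the sum runs over any finite list of needles, $c_j>0$, $w\in W$, and $d$ satisfies $d_0\ge0$, $d_\alpha\ge0$ for $\alpha\in I_a(x_0)$, and $d_Q=0$.

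Fix $y\in\mathcal C(x_0)$. We claim that $-\frac12G''(y)$ is not interior to $\mathcal M$. Suppose that it is. Take $y^*$ from Proposition 3.2, and let $N^*$ be the sum of the vectors $N(\tau,v)$ over the needles given there. Let $e$ be the indicator vector of $\{0\}\cup R$. For all small $\delta>0$,
$$-\tfrac12G''(y+\delta y^*)-\delta N^*-\delta e\in\mathcal M.$$
For a suitable such $\delta$, writing out this membership gives a regular triple $p=(y+\delta y^*,z,c)$ and a vector $w\in W$ that satisfy (6) and $\Psi_0(p)<\langle\ell,w\rangle$. Proposition 3.1 then yields $DV(b;w)<\langle\ell,w\rangle$, contrary to the choice of $\ell$.

By separation, there is $(\lambda_0,\lambda)\ne0$ that is nonnegative on $\mathcal M$ and on $G''(y)$. The terms $d$ give $\lambda_0\ge0$ and (2) for $\lambda$. The terms $G'(z)$ give $\sum_0^q\lambda_\gamma G'_\gamma=0$. The needles give the condition of Weierstrass, by (4). The terms in $w$ give $\lambda-\lambda_0\ell\in W^\perp$. Normality modulo $W$ excludes $\lambda_0=0$, so we may take $\lambda_0=1$. □

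## 4 Analytic Constraints and Scalar Arcs

### 4.1 Proof of Proposition 2.1

Here "subanalytic" means globally subanalytic. Besides cell decomposition and triangulation, for which we refer to [20], we use three results.

**(A)** Every point of a subanalytic set has arbitrarily small relative neighborhoods that contract within themselves to that point by a Lipschitz homotopy [21, Theorem 1.4].

**(B)** Let $Z$ be a compact subanalytic family with fibers $Z_\mu$. The parameter space has a finite partition into cells $B$, each with a subanalytic trivialization $(\mu,\zeta)\mapsto(\mu,h_\mu(\zeta))$, where $h_\mu:Z_{\mu_0}\to Z_\mu$ and $\mu_0\in B$. The trivialization is bi-Lipschitz over compact subsets of $B$, and it can be chosen to preserve finitely many given subanalytic subfamilies. See [20, Corollary 3.2.12 and the refinements following it] and [22, Sect. 5].

**(C)** A parametric integral of a subanalytic function, if everywhere finite, is piecewise a polynomial in subanalytic functions and their logarithms [23], [20, Corollary 4.2.7]. In particular, it is $C^2$ on each cell of a finite partition.

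For $\mu\in\mathbb R^Q$, $H=\sum\mu_\beta L_\beta$ and $\zeta=(t,x)$, define vectors in $\mathbb R^{1+n}$ by
$$\Theta_\mu(\zeta,v)=\big(H(\zeta,v)-H_v(\zeta,v)v,\ H_v(\zeta,v)\big),\qquad\omega_\mu(\zeta)=\Theta_\mu(\zeta,0).$$
We regard $\omega_\mu$ as a 1-form. Note that $\langle\Theta_\mu(\zeta,v),(1,v)\rangle=H(\zeta,v)$.

It suffices to treat flat arcs with $|x|,|\dot x|\le k$ for a fixed $k$. For $|\mu|=1$, let $Z_\mu$ be the set of $\zeta\in T\times\{|x|\le k\}$ such that $H(\zeta,\cdot)$ is affine and the Jacobian $D_\zeta\Theta_\mu(\zeta,v)$ is symmetric for some $|v|\le k$. By analyticity, the first condition need only be tested on $|v|\le1$. So these sets form a compact subanalytic family. Moreover,
$$\Theta_\mu(\zeta,v)=\omega_\mu(\zeta)\qquad(\zeta\in Z_\mu,\ v\in\mathbb R^n).\tag{7}$$

*Step 1: if $x$ is flat with unit vector $\mu$, its graph $\Gamma(t)=(t,x(t))$ lies in $Z_\mu$.*

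Let $\Sigma(t)=D_\zeta\Theta_\mu(\Gamma(t),\dot x(t))$ off the corners. Its block in the variables $x$ is symmetric by Lemma 3.3. Since $H_v(\Gamma(t),v)$ does not depend on $v$, it can be differentiated in $t$ with $v$ held fixed. Euler's equation thus reads
$$H_{x_i}=H_{v_it}+\sum_jH_{v_ix_j}\dot x_j.$$
Together with the symmetry of the block, this says that $\partial_{x_i}(H-H_vv)=\partial_tH_{v_i}$ at $v=\dot x$. Hence $\Sigma$ is symmetric, and the claim follows because $Z_\mu$ is closed. Differentiating (7) along $\Gamma$ with $v$ held fixed also gives
$$\frac d{dt}\,\omega_\mu(\Gamma)=\Sigma\dot\Gamma.\tag{8}$$

*Step 2: Lipschitz paths that are homotopic in $Z_\mu$ with fixed ends give the same integral of $\omega_\mu$.*

Let $f:[0,1]^2\to Z_\mu$ be Lipschitz. At a point $u$ where $f$ is differentiable, choose $v$ with $D_\zeta\Theta_\mu(f(u),v)$ symmetric. By (7), $\omega_\mu\circ f=\Theta_\mu(f,v)$ identically, so $f^*d\omega_\mu$ vanishes at $u$. By Stokes' theorem, the integral over the boundary is zero. Hence Lipschitz loops in the neighborhoods given by (A) have zero integral.

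Now subdivide a continuous homotopy by a fine grid. Using (A) and compactness, replace the interior edges by Lipschitz paths of small diameter. Each small loop has zero integral, and summing proves the claim.

*Step 3: countably many functions of $\mu$.*

Apply (B), preserving the points $(t_0,\xi_0)$ and $(t_1,\xi_1)$, and consider a cell $B$ whose fibers contain both. By triangulation, there are countably many homotopy classes of paths joining these points in $Z_{\mu_0}$. Each contains a subanalytic path $\Gamma_j$, which we may take Lipschitz after a Puiseux reparametrization. Put
$$c_j(\mu)=\int_{h_\mu\circ\Gamma_j}\omega_\mu\qquad(\mu\in B).$$
By (C), $B$ splits into finitely many cells, depending on $j$, on each of which $c_j$ is $C^2$.

*Step 4: an envelope formula.*

Let $x$ be flat with vector $\mu\in B$. Let $c=c_j$, where $j$ is the class of $h_\mu^{-1}\circ\Gamma$. We show that
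$$c(\mu')=\langle\mu',G_Q(x)\rangle+o(|\mu'-\mu|)\qquad(\mu'\to\mu\text{ in }B).\tag{9}$$
Put $\nu=\mu'-\mu$ and $\delta=h_{\mu'}\circ h_\mu^{-1}\circ\Gamma-\Gamma$. By (B), $\|\delta\|_\infty=O(|\nu|)$, $\|\dot\delta\|_\infty=O(1)$, and $\delta$ vanishes at both ends. By Step 2 and (7),
$$c(\mu')=\int_T\langle\Theta_{\mu'}(\Gamma+\delta,\dot x),\dot\Gamma+\dot\delta\rangle\,dt.$$
Also $\Theta_{\mu'}(\Gamma+\delta,\dot x)=\Theta_{\mu'}(\Gamma,\dot x)+\Sigma\delta+O(|\nu|^2)$. Therefore $c(\mu')-\langle\mu',G_Q(x)\rangle$ equals
$$\int_T\big\{\langle\omega_\mu(\Gamma),\dot\delta\rangle+\langle\Sigma\delta,\dot\Gamma\rangle+\langle\Theta_\nu(\Gamma,\dot x),\dot\delta\rangle+\langle\Sigma\delta,\dot\delta\rangle\big\}\,dt+O(|\nu|^2).$$

The first two terms cancel by (8) and integration by parts. The third is $o(|\nu|)$, because $\Theta_\nu$ is linear in $\nu$ and $\dot\delta\to0$ weakly* in $L^\infty$. For the fourth, let $\Sigma_1$ be smooth and symmetric. Then
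$$\int\langle\Sigma_1\delta,\dot\delta\rangle\,dt=-\tfrac12\int\langle\dot\Sigma_1\delta,\delta\rangle\,dt=O(|\nu|^2).$$
Replacing $\Sigma$ by $\Sigma_1$ costs at most a constant times $|\nu|\,\|\Sigma-\Sigma_1\|_{L^1}$, and this norm can be made arbitrarily small. This proves (9).

*Step 5: conclusion.*

Let $B'$ be the cell from Step 3 that contains $\mu$. By (9),
$$G_Q(x)=c(\mu)\mu+\nabla_{B'}c(\mu)+u,$$
where $u$ is orthogonal to $\mu$ and to the tangent space of $B'$ at $\mu$. Since $B'$ lies in the unit sphere, such pairs $(\mu,u)$ form a manifold of dimension $|Q|-1$. The right-hand side is a $C^1$ map on this manifold, so its image is null. Only countably many such images occur. □

### 4.2 Proof of Theorem 2.4

We combine the convexity inequality for gradients [24, Theorem 7.8] with the antipodal argument behind the theorem of Hobby and Rice [25].

By weak normality, the closed convex set $\Lambda=\Lambda(x_0)$ is bounded. By Theorem 2.3 with $W=\{0\}$, it is nonempty. The same theorem shows that, for $y\in\mathcal C(x_0)$, the vector $G''(y)$ is not in the open convex cone
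$$\mathcal O=\{g\in\mathbb R^{1+q}:\langle(1,\lambda),g\rangle<0\text{ for all }\lambda\in\Lambda\}.$$

Let $l:H_0^1(T)\to\mathbb R^\rho$ consist of a basis of the first variations of the active inequalities and the equalities. Then $Y\cap\ker l\subset\mathcal C(x_0)$. All variations are continuous on $H_0^1$, the space $Y$ is dense in it, and $l$ has a right inverse with values in $Y$. It follows that
$$\text{no bounded sequence in }H_0^1\text{ has }l(y_k)\to0\text{ and }\lim G''(y_k)\in\mathcal O.\tag{10}$$

Suppose that the theorem is false. For a vector-valued function $f$, write $G''(f)=\sum_iG''(f_i)$. Fix $\tau\in T^\rho$, and let $f$ range over the smooth functions, with any finite number of components, that vanish near $t_0,t_1,\tau_1,\dots,\tau_\rho$. The vectors $G''(f)$ form a convex cone.

If this cone missed $\mathcal O$, a separating functional would be a positive multiple of some $(1,\lambda)$ with $\lambda\in\Lambda$, since $\Lambda$ is compact and convex. By density, $J''_\lambda$ would be nonnegative on all $y\in Y$ that vanish at the $\tau_j$, and we have assumed that this does not happen. So some such $f$ has $G''(f)\in\mathcal O$. The same $f$ serves all nearby $\tau$.

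By compactness, finitely many such functions $f^i$ suffice. Take a subordinate partition of unity $\phi_i$ on $T^\rho$, and put $f_\tau=(\sqrt{\phi_i(\tau)}\,f^i)_i$. Then $f_\tau$ vanishes at each $\tau_j$, and $G''(f_\tau)\in\mathcal O$.

For a unit vector $u\in\mathbb R^{\rho+1}$, divide $T$ into consecutive intervals of lengths $(t_1-t_0)u_j^2$. Let $\tau(u)$ be the division points, and let $w_u=\operatorname{sgn}(u_j)\,|f_{\tau(u)}|$ on the $j$th interval. These functions are uniformly Lipschitz, and $w_{-u}=-w_u$. They depend continuously on $u$ in the uniform norm, and hence weakly in $H_0^1$. By the Borsuk–Ulam theorem, $l(w_u)=0$ for some $u$.

Write $w=w_u$ and $f=f_{\tau(u)}$. Almost everywhere,
$$w^2=|f|^2,\qquad w\dot w=\langle f,\dot f\rangle,\qquad d^2:=|\dot f|^2-\dot w^2\ge0.$$
Let $\eta_k\in H_0^1$ have derivative $d(t)\operatorname{sgn}\sin kt$ minus its mean. Then $\eta_k\to0$ uniformly and weakly in $H_0^1$. Hence $l(w+\eta_k)\to0$ and
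$$G''_\gamma(w+\eta_k)\to G''_\gamma(w)+\int_TL_{\gamma\dot x\dot x}(\tilde x_0)\,d^2\,dt=G''_\gamma(f).$$
This contradicts (10). □

## 5 Examples

**Example 5.1** (Normality is not generic) Let $T=[0,1]$, $n=1$ and $\xi_0=\xi_1=0$. Take one equality constraint, with
$$L_0=\dot x^2(\dot x^2-1)^2,\qquad L_1=2\dot x^2-\dot x^4.$$
For $b\in[-1,0]$ the minimum is zero, and the solutions are the admissible arcs with slopes in $\{0,\pm1\}$. Along each of them $I'_1=0$. Theorem 2.1 therefore applies at none of these levels, while both (a) and (b) of Theorem 2.2 hold.

In the remaining examples, $T=[0,3]$ and $\xi_0=\xi_1=0$. Fix a smooth $a\ge0$, supported in $[1,2]$, with integral one. Fix a smooth $\chi\ge0$, supported in $[1/2,5/2]$ and equal to one on $[1,2]$. Let $a_k$ and $\chi_k$ be their affine copies on the disjoint intervals $T_k=[1+\frac1{2k+1},1+\frac1{2k}]$, with $a_k$ rescaled to have integral one. The next two examples encode digits as in the counterexamples to Sard's theorem of Whitney [26] and Kupka [27].

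**Example 5.2** (The exceptional set can contain any null set $E\subset[-1,0]$) We use one inequality and no equalities. Choose open sets $O_1\supset O_2\supset\dots\supset-E$ with $|O_k|\le2^{-k}$, and put
$$\Phi(\theta)=\sum_k|O_k\cap(-\infty,\theta)|.$$
This function is nondecreasing and Hölder continuous of every order less than one. Choose smooth functions $\psi_k$, positive on $O_k$, with
$$0\le\psi_k\le2^{-k}\operatorname{dist}(\cdot,\mathbb R\setminus O_k),\qquad\sum_k k\|a_k\|_{C^2}\|\psi_k\|_{C^2}<\infty.$$

Let $K\subset\mathbb R^3$ be the set of sums $s=\sum_{k\ge1}(2/5)^ke_k$ with $e_k\in\{0,1\}^3$. Reading the $e_k$ as octal digits defines a map $g$ from $K$ onto $[0,1]$. Put $p=\Phi\circ g$. Since $\log8/\log(5/2)>2.2$,
$$|g(s')-g(s)|\le C|s'-s|^{2.2},\qquad|p(s')-p(s)|\le C|s'-s|^{2.1}.$$
By Whitney's extension theorem, $g$ and $p$ have bounded $C^2$ extensions for which these estimates hold for $s\in K$ and $s'\in\mathbb R^3$. A power of the regularized distance gives a $C^2$ function $\varrho$ comparable to $\operatorname{dist}(\cdot,K)^{2.1}$. Both constructions are in [28, Chap. VI]. For $x=(s,u)\in\mathbb R^3\times\mathbb R$, let
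$$L_1=a\,g(s)+\sum_ka_k\psi_k(g(s))\sin^2u,$$
$$L_0=M\{\chi|\dot s|^2+a\varrho(s)\}-a\,p(s)-\sum_kk\,a_k\psi_k(g(s))\sin^2u.$$

We claim that $I+\Phi(G_1)\ge0$ on $X_e$ if $M$ is large. Let $I^0$ be $I$ without the term in $M$.

Suppose first that $s\equiv s_0\in K$ on $[1,2]$. Put $\theta=g(s_0)$, $d_k=\psi_k(\theta)\int a_k\sin^2u$ and $D_j=\sum_{k\ge j}d_k$. Then $(\theta,\theta+D_j)\subset O_j$, and so
$$\Phi(G_1)=\Phi(\theta+D_1)\ge\Phi(\theta)+\sum_jD_j=\Phi(\theta)+\sum_kkd_k=-I^0.$$

For a general arc, let $\delta$ be the distance from $s([1,2])$ to $K$, attained at $s_0\in K$. Let $\omega^2=\int_1^2|\dot s|^2dt$. Replacing $s$ by $s_0$ on $[1,2]$ changes $I^0+\Phi(G_1)$ by at most
$$C\min\{1,\delta+\omega\}^{2.1}\le C'(\delta^{2.1}+\omega^2).$$
The term in $M$ dominates this, which proves the claim.

For each $\theta=g(s_0)\in[0,1]$, an arc equal to $(s_0,0)$ on $[1/2,5/2]$ therefore solves $P(-\theta)$. All first variations vanish along it, so $\mathcal C(x_0)=Y$. For $y=(0,\chi_k)$,
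$$J''_\lambda(x_0;y)=2(\lambda-k)\psi_k(\theta).$$
If $-\theta\in E$, this is negative for $k>\lambda$. Hence no multiplier satisfies (3).

**Example 5.3** (In Theorem 2.2(b), "analytic" cannot be replaced by "$C^\infty$") Let $x=(s,u)\in\mathbb R^2$, with two equalities and no inequalities. Choose a smooth $\psi$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Choose a smooth $\varphi$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\epsilon_k=8^{-m_k}$, where $m_k$ is the least integer $\ge\sqrt k$ with the parity of $k$. With $s_k=k^3s$, put
$$e_k=\int\chi_k\{\dot s_k^2+s_k^2(1-s_k)^2\}\,dt,\qquad I=\int\{4\chi\dot u^2-au^2\}\,dt+M\sum_kk^2\epsilon_k^2e_k,$$
$$G_\beta=\sum_{k\equiv\beta\ (\mathrm{mod}\ 2)}2^{-\lceil k/2\rceil}\int a_k\,\psi(s_k)\,\varphi(u/\epsilon_k)\,dt\qquad(\beta=1,2).$$
The integrands are $C^\infty$. Indeed, $\epsilon_k$ decays faster than any power of $1/k$, and $2^{-k/2}$ decays faster than any power of $\epsilon_k$.

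If $\int a_k\psi(s_k)\,dt\notin\{0,1\}$, then $s_k$ takes a value in $[1/3,2/3]$ on the middle third of $T_k$. On that interval it either stays in $[1/4,3/4]$ or varies by at least $1/12$. In both cases $e_k\ge1/(Mk^2)$ for a large absolute constant $M$, which we now fix.

Suppose that $I(x)<0$, and let $\eta=\max_{[1,2]}|u|$. Then $4\int_1^2\dot u^2dt<\eta^2$, so $\eta/2\le|u|\le\eta$ on $[1,2]$. Also $Mk^2\epsilon_k^2e_k<\eta^2$ for all $k$. The interval $[\eta/2,\eta]$ meets at most one of the intervals $[8^{-m},2\cdot8^{-m}]$. Hence, for one parity $\beta$, every $k\equiv\beta$ falls under one of two cases:

- $\eta/2>2\epsilon_k$, and the $k$th integral in $G_\beta$ vanishes;
- $\eta<\epsilon_k$, so that $e_k<1/(Mk^2)$, and that integral is $0$ or $1$.

The second case occurs only finitely often, so $G_\beta(x)$ is rational.

Now let $b\in[-1,0]^2$ have irrational components. We have shown that $I\ge0$ on $S(b)$. Write $-b_\beta=\sum_{k\equiv\beta}2^{-\lceil k/2\rceil}\delta_k$ with $\delta_k\in\{0,1\}$. Take $u=0$ and $s=k^{-3}\delta_k$ on $T_k$, interpolating smoothly across the gaps with slopes $O(1/k)$. This gives an admissible $C^1$ arc of cost zero, which is therefore a solution.

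Along it, $G'=0$ and $G''_Q=0$. A variation $y=(0,y_2)$ with $y_2=1$ on $[1/2,5/2]$ is critical, and $J''_\lambda(x_0;y)=-2$ for every $\lambda$. Thus (3) fails at almost every level in $[-1,0]^2$.

**Example 5.4** (Theorem 2.4 fails for $n=2$) We repeat the mechanism of [4] on $m$ intervals. Identify $\mathbb R^2$ with $\mathbb C$. For $\theta\in\{\pm1,\pm i\}$ and $k\le m$, let
$$B_{k,\theta}(x)=\int\{125\,\chi_k|\dot x|^2+a_k(4\operatorname{Re}(\theta x^2)-|x|^2)\}\,dt.$$
Then $\max_\theta B_{k,\theta}(x)\ge0$. To see this, let $\zeta$ be a value of largest modulus of $x$ on the middle third of $T_k$. The assertion is clear if the term in $\dot x$ is at least $5|\zeta|^2$. Otherwise $|x-\zeta|\le|\zeta|/5$ on that interval, and it suffices to choose $\theta$ with $\operatorname{Re}(\theta\zeta^2)\ge|\zeta|^2/\sqrt2$.

Minimize $I(x)=\int a_{m+1}\operatorname{Re}x\,dt$ subject to the $4^m$ inequalities
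$$\sum_{k=1}^mB_{k,\theta_k}(x)-I(x)\le0.$$
The arc $x_0=0$ is a weakly normal solution with $\rho=1$, and the components of every multiplier sum to one. Let $y_k$ be real, supported in $T_k$, and equal to one on the support of $\chi_k$. Then $J''_\lambda(y_k)+J''_\lambda(iy_k)=-4$. So each $T_k$ carries a negative direction, and $J''_\lambda$ has index at least $m$ for every multiplier.

## 6 Conclusions

For nonflat local solutions, and for all local solutions when the equality constraints are analytic, the conclusion of the theorem of Becerril and Rosenblueth holds for some multiplier at almost every level, without normality. The result does not decide whether a given level is exceptional, and Example 5.2 shows that the exceptional set can contain any prescribed null subset of an interval. At every level, weak normality preserves the index bound for scalar arcs, though not for planar ones. We leave open whether Proposition 2.1, and with it Theorem 2.2(b), extends to isoperimetric problems governed by general analytic control systems.
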